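# Matrix Completion with Arbitrary Entry-Dependent Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider low-rank matrix completion (MC) when the observed entries are selected by an unknown mechanism that sees the whole matrix and may hide most of it. ReLU sampling, which reveals only the non-negative entries, is one example. Fix any $p>0$. We prove that nuclear norm minimization recovers an $n\times n$ matrix with random factors of rank $r\le cn$ *simultaneously from every pattern* that contains a $p$-fraction of each row, each column, and each submatrix with sides at least $\lambda n$. The constants $c$ and $\lambda$ do not depend on the dimension, the rank or the condition number, and recovery is stable under noise. Exact recovery persists when only $O(nr\log^3 n)$ random entries are exposed and the mechanism keeps an arbitrarily small constant fraction of them, subject to the same coverage condition. For positive semi-definite (PSD) matrices, we also obtain a benign global landscape under constant-factor overparametrization. The main tool is an entropy bound for low-rank matrices with many small entries.

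## 1 Introduction

Matrix completion asks for the missing entries of a low-rank matrix. The classical theory [2] assumes that the observed positions are random and independent of the matrix. In applications, the values often decide what is observed: users rate what they like, sensors saturate, and only short distances are measured. The selection rule is usually unknown, and it may give some entries no chance of being seen.

Liu, Wang, Huang, Qu and Balzano [1] studied a basic instance, in which one observes the non-negative entries of $UU^T$. For Gaussian $U\in\mathbb R^{n\times r}$ with $r\le\frac12\log_2 n$, they proved uniqueness of the completion and local strong convexity of the factored objective modulo rotations. Their experiments succeed up to $r\approx45$ at $n=200$, with an initialization designed for the ReLU rule. They ask for an explanation of this gap, and for results that cover unknown rank, non-symmetric matrices and general entry-dependent sampling.

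Behind these questions lies a more basic one: *does exact completion require a model of the sampling mechanism at all?* We show that for matrices with random factors it does not. A coverage condition on the observed positions suffices, however those positions were chosen.

### 1.1 Our Contributions

Theorem 1 gives exact and stable recovery up to linear rank for all patterns that satisfy the coverage condition. The pattern may be chosen by an adversary who knows the matrix and deletes, say, 99% of every row and column. The estimator uses neither the rank nor the mechanism. Theorem 2 derives a global landscape result for the PSD problem of [1].

Theorem 3 extends exact recovery to sparse patterns. Arbitrary value-dependent selection from a random set of exposed entries costs only logarithmic factors over the $nr$ degrees of freedom.

Proposition 1 verifies the coverage condition for ReLU sampling and for truncation to any set of values of constant probability. In the Gaussian model of [1], this gives recovery by a semidefinite program for $C\le r\le cn$.

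### 1.2 Literature Review

**Deterministic sampling.** The closest work is that of Chatterjee [3]. For matrices of bounded rank with bounded entries, he shows that stable approximate recovery is asymptotically possible exactly when the limiting graphon of the patterns is almost everywhere positive. He leaves exact and non-asymptotic versions open. Our coverage condition is a quantitative form of his, and we obtain such versions for random factors up to linear rank.

Bhojanapalli and Jain [4] prove exact recovery from expander patterns; see also [5, 6]. Their theorem allows the pattern to depend on the matrix. However, it requires the normalized second singular value of the pattern to be $O(1/r)$. It also requires every set of factor rows, of size equal to the degree, to be nearly isotropic. For Gaussian factors the latter already fails at density $1/2$. Deterministic robust PCA [7] permits arbitrary deletions, but only a fraction of order $1/r$ under standard incoherence. In the semi-random model [8], the adversary adds observations to a random set and cannot delete any.

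**Entry-dependent sampling.** Approximate recovery is known when the observation probabilities form a low-rank matrix [9] or are a sufficiently regular function of the entry [10]. For ReLU sampling, [11] compares algorithms empirically, and [12] gives a convergent algorithm for the associated decomposition problem. We are not aware of an earlier guarantee of efficient exact recovery at linear rank that allows arbitrary dependence while most entries are missing.

**Related techniques.** Optimal sample sizes under independent sampling are studied in [13, 14]. We use the null space approach to nuclear norm minimization [15]. Our entropy bound uses Eldan's stochastic localization [16], in the Gaussian channel form of [17], together with a Stein identity. It is related in spirit to the anti-concentration theorem for inner products in [18]. The landscape argument follows the overparametrization method developed in [19]. The passage to sparse patterns uses the Rademacher complexity of the nuclear norm ball, as in [20].

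**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The symbol $|\cdot|$ denotes Euclidean norm, cardinality, or the length of an interval. For a set of positions $\Omega$, the matrix $Z_\Omega$ keeps the entries in $\Omega$ and is zero elsewhere. For $S\subseteq[n]$, the matrix $Z_S$ keeps the rows in $S$. The constants $C,c$ may change from line to line.

## 2 Problem Formulation

**The matrix.** Let
$$M=U\Sigma V^T,\qquad U,V\in\mathbb R^{n\times r},\quad \Sigma\in\mathbb R^{r\times r}.\tag{1}$$
The matrix $\Sigma$ is arbitrary and may depend on $U,V$. We assume the following about the rows $u_i,v_i$ of $U,V$.

**Assumption 1.** *The pairs $(u_i,v_i)$, $i\in[n]$, are independent. For some $K\ge1$, each $x\in\{u_i,v_i\}$ satisfies:*

*(a) $\mathbb E xx^T=I_r$, and $\mathbb E e^{\langle w,x\rangle}\le e^{K^2|w|^2/2}$ for all $w$;*

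*(b) for each $m$, the projection of $x$ onto any $m$-dimensional subspace has a density bounded by $K^m$.*

The two vectors within a pair may be dependent, so $V=U$ is allowed. Standard Gaussian rows satisfy the assumption, so it covers uniformly random singular subspaces with arbitrary singular values. By [21], it also covers independent standardized sub-Gaussian coordinates with bounded densities.

**The observed set.** Our only requirement on the observed set $\Omega\subseteq[n]^2$ is the following coverage condition.

**Definition 1.** *The set $\Omega$ is $(p,\lambda)$-spread if it has at least $pn$ elements in every row and column, and*
$$|\Omega\cap(S\times T)|\ge p|S||T|\qquad\text{whenever }|S|,|T|\ge\lambda n.$$

Adding observations preserves this property. The submatrix condition cannot simply be dropped, even at $p=1/2$. Indeed, if only two diagonal blocks are observed, changing the sign of both off-diagonal blocks preserves the data and all singular values.

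**Optimization formulation.** Given $Y_\Omega$ with $\|(Y-M)_\Omega\|_F\le\delta$, we solve
$$\min_X\ \|X\|_*\qquad\text{s.t.}\quad\|(X-Y)_\Omega\|_F\le\delta.\tag{2}$$
The set $\Omega$ may depend on the noise as well as on $M$.

## 3 Main Results

### 3.1 Dense Sampling

**Theorem 1.** *For every $p\in(0,1)$ and $K\ge1$ there are $\lambda,c,C>0$ with the following property. Suppose that Assumption 1 holds and $r\le cn$. With probability at least $1-Ce^{-cn}$, for all $M$ as in (1), all $(p,\lambda)$-spread sets $\Omega$, and all $X\in\mathbb R^{n\times n}$,*
$$\|X-M\|_*\le C\Big[\big(\|X\|_*-\|M\|_*\big)_++\sqrt r\,\|(X-M)_\Omega\|_F\Big].\tag{3}$$
*In particular, every solution $\widehat X$ of (2) satisfies $\|\widehat X-M\|_*\le2C\sqrt r\,\delta$. If $\delta=0$, then $M$ is the unique solution.*

The proof is in Sections A.1–A.3. Linear rank is the best possible order, since rank-$r$ matrices have $r(2n-r)$ degrees of freedom.

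Incoherence alone cannot replace Assumption 1(b). Let $V$ have independent uniform $\pm1$ entries, with $r$ even and $C\log n\le r\le cn$. Divide the row indices evenly into $r/2$ groups, and set $Z_{ij}=V_{j,2a-1}-V_{j,2a}$ for $i$ in group $a$. The zero set $\Omega$ of $Z$ consists of repeated rows of a fair Bernoulli matrix, so it is $(1/4,\lambda)$-spread with high probability. Yet $M$ and $M+Z$ agree on $\Omega$, and both have rank at most $r$.

**Main technical ingredient.** This example also shows that a low-rank matrix can vanish on a spread set while having large entries almost everywhere else. We therefore cannot prove that $\Omega$ detects every low-rank error. Instead, we show that the errors that escape detection, over all spread sets together, have too little entropy to align with both random factors.

Call $\Phi\in\mathbb R^{n\times d}$ *$\beta$-flat* if $\|\Phi_S\|\le\max\{\beta,|S|/n\}^{1/4}$ for every $S\subseteq[n]$.

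**Lemma 1.** *For $p,\varepsilon\in(0,1)$ there are $\beta\in(0,1)$ and $L\ge1$ with the following property. Let $d\ge L$ and $B,\Phi\in\mathbb R^{n\times d}$, where $\|B\|\le1$ and $\Phi$ is $\beta$-flat. There is a family $\mathcal T$ of disjoint subsets of $[n]$ such that:*

*(a) each $T\in\mathcal T$ has size at least $n/L$ and indexes only rows of $B$ with norm at most $L\sqrt{d/n}$;*

*(b) for any bounded intervals $I_j$, $j\in\bigcup\mathcal T$, the image under $\Phi^TB$ of*
$$\mathcal A=\big\{a:\ |a|\le1,\ \ \#\{j\in T:(Ba)_j\in I_j\}\ge p|T|\ \text{ for all }T\in\mathcal T\big\}$$
*is covered by at most $e^{\varepsilon d}$ balls of radius $\frac4p\big(\sum_j|I_j|^2\big)^{1/2}+\varepsilon$.*

The lemma is deterministic, and the number of sets in $\mathcal T$ is bounded independently of $d$. This is why $\lambda$ in Theorem 1 does not depend on the rank.

**The PSD case.** Suppose that $M\succeq0$ and that its diagonal is observed, as under ReLU sampling. Then $\operatorname{tr}M$ is known. We add one term to the objective of [1] and allow $w$ columns:
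$$F(W)=\tfrac14\|(WW^T-M)_\Omega\|_F^2+\tfrac14\big(\|W\|_F^2-\operatorname{tr}M\big)^2,\qquad W\in\mathbb R^{n\times w}.$$

**Theorem 2.** *On the event of Theorem 1, let $V=U$ and $\Sigma\succeq0$, and let $\Omega$ be $(p,\lambda)$-spread and contain the diagonal. Then $M$ is the only PSD matrix, of any rank, that agrees with $M$ on $\Omega$. Moreover, there is $C'=C'(p,K)$ such that for $w\ge C'r$, every second-order critical point of $F$ satisfies $WW^T=M$.*

The proof is in Section A.4.

### 3.2 Sparse Sampling

Now let $\mathcal G\subseteq[n]^2$ contain each position independently with probability $q$, independently of $U,V$. One may think of $\mathcal G$ as the items shown to each user, and of $\Omega\subseteq\mathcal G$ as the items the users choose to rate.

**Theorem 3.** *For every $p\in(0,1)$ and $K\ge1$ there are $\lambda,C>0$ with the following property. Suppose that Assumption 1 holds and $qn\ge Cr\log^3n$. With probability at least $1-Cn^{-3}$, for all $M$ as in (1) and all $(pq,\lambda)$-spread sets $\Omega\subseteq\mathcal G$, the matrix $M$ is the unique solution of (2) with $\delta=0$.*

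The proof is in Section A.5.

### 3.3 Verification of Assumptions

**Proposition 1.** *Let $U,V$ be standard Gaussian, either equal or independent. Let $\Sigma$ be deterministic with $\|\Sigma\|_F=1$, and put $\rho=\|\Sigma\|^{-2}$. Let $\Omega=\{(i,j):M_{ij}\in E\}$ for a Borel set $E$. For $p\le1/4$ and $\lambda>0$, there is $C=C(p,\lambda)$ such that $\Omega$ is $(p,\lambda)$-spread with probability at least $1-Cn^{-3}$ in each of these cases:*

*(a) $E=[0,\infty)$ and $\rho\ge C$;*

*(b) $E$ has standard Gaussian measure at least $2p$, and $\rho\ge C\log n$.*

The proof is in Section A.6. In the Gaussian model of [1], $\rho=r$. Part (b) includes positive thresholds, saturation, and observing only the entries of smallest magnitude. If $qn\ge C\log n$, a Chernoff bound shows that $\Omega\cap\mathcal G$ is $(pq/2,\lambda)$-spread with high probability. Thus Theorem 3 also applies to these mechanisms.

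## 4 Conclusions

For matrices with random factors, nuclear norm minimization tolerates arbitrary dependence between the values and the observed positions, provided that the positions are spread.

The results have limitations. One step uses compactness, so the constants are not explicit and do not predict the numerical threshold seen in [1]. Patterns with large unobserved blocks are not covered; these include ReLU sampling at small constant rank, where [1] applies. Theorem 2 requires overparametrization, and we have not optimized the logarithmic factor in Theorem 3.

---

# Supplementary Material

Section A.1 proves Lemma 1, and Section A.2 turns it into a covering bound for matrices. Sections A.3–A.5 prove the three theorems. Section A.6 verifies the sampling examples.

## A Proofs of Main Results

We repeatedly use that the unit ball of an $m$-dimensional normed space has a $t$-net of size at most $(1+2/t)^m$.

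### A.1 Proof of Lemma 1

We begin with an anti-concentration statement in one dimension.

**Lemma 2.** *For $K',\xi>0$ there is $\kappa>0$ with the following property. Let $\zeta,X$ be real random variables with $\mathbb Ee^{\zeta^2/4}\le K'$ and $\operatorname{Var}X\le K'$. Put $f(s)=\mathbb E[Xe^{s\zeta}]/\mathbb Ee^{s\zeta}$. If $\int_{-1}^1|f(s)-\mu-\alpha s|\,ds\le\kappa$ for some $\mu,\alpha\in\mathbb R$, then every bounded interval $I$ satisfies*
$$|\alpha|\,\mathbb P(\zeta\in I)\le|I|\sqrt{\operatorname{Var}X}+\xi.$$

*Proof.* Otherwise, take a sequence of counterexamples $(\zeta_m,X_m,\mu_m,\alpha_m,I_m)$ whose integrals tend to zero, and center each $X_m$. The functions $f_m$ are uniformly bounded on $[-1,1]$, so $\mu_m$ and $\alpha_m$ are bounded. By tightness, we may intersect all $I_m$ with one compact interval, at the cost of replacing $\xi$ by $\xi/2$.

Pass to a subsequence along which $(\zeta_m,X_m)\to(\zeta,X)$ in law, $\mu_m\to\mu$, $\alpha_m\to\alpha$, $\mathbb EX_m^2\to\sigma^2$, and the endpoints of $I_m$ converge to those of a closed interval $I$. Then $\mathbb EX^2\le\sigma^2$, and the portmanteau theorem gives
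$$|\alpha|\,\mathbb P(\zeta\in I)\ge|I|\sigma+\xi/2.$$

By uniform integrability, $f_m\to f$ pointwise. Hence $f(s)=\mu+\alpha s$ on $[-1,1]$, with $\mu=\mathbb EX=0$. Thus $\mathbb E[Xe^{s\zeta}]=\alpha s\,\mathbb Ee^{s\zeta}$. Both sides are entire, so this also holds for imaginary $s$. Fourier inversion and a cutoff give
$$\mathbb E[Xh(\zeta)]=\alpha\,\mathbb Eh'(\zeta)$$
for every smooth $h$ with compactly supported derivative. For any $t>0$, choose such an $h$ with $h'\ge\mathbf 1_I$ and $\sup|h|\le|I|+t$. Then $|\alpha|\mathbb P(\zeta\in I)\le(|I|+t)\sigma$, a contradiction for small $t$. ∎

*Proof of Lemma 1.* **Step 1: normalization.** Let $b_j,\phi_j$ be the rows of $B,\Phi$ multiplied by $\sqrt{n/d}$. For each $z$, both $\sum_j\langle z,b_j\rangle^2$ and $\sum_j\langle z,\phi_j\rangle^2$ are at most $(n/d)|z|^2$.

Choose $R\ge1$ with $(2/R^2)^{1/4}\le\varepsilon/2$, and require $\beta\le2/R^2$. Put
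$$J=\{j:|b_j|,|\phi_j|\le R\},\qquad e_j=b_j/R,\qquad W=\frac dn\sum_{j\in J}\phi_jb_j^T,\qquad \operatorname{av}_j=\frac1n\sum_{j\in J}.$$
Then $\|W\|\le1$. Since $|J^c|\le2n/R^2$, flatness gives $\|\Phi^TB-W\|\le\varepsilon/2$.

**Step 2: construction of $\mathcal T$.** Consider the following Gram matrices on $J$:
$$G_{jl}=\langle\phi_j,\phi_l\rangle\langle e_j,e_l\rangle,\qquad G'_{jl}=\langle\phi_j,\phi_l\rangle\langle e_j,e_l\rangle^2.$$
For $j\in J$, we have $\sum_l\langle\phi_j,\phi_l\rangle^2\le R^2n/d$ and $\sum_l\langle e_j,e_l\rangle^2\le n/(R^2d)$. Bounding the absolute row sums by Cauchy–Schwarz gives $\|G\|\le n/d$.

Call a pair $(j,l)$ *close* if $|\langle\phi_j,\phi_l\rangle|>R/\sqrt{\beta d}$. Each $j$ has at most $\beta n$ close partners. By flatness, the sum of $\langle\phi_j,\phi_l\rangle^2$ over these partners is at most $\beta^{1/2}R^2n/d$. So the part of $G$ on close pairs has absolute row sums at most $\beta^{1/4}n/d$. The remaining part has squared Frobenius norm at most $\beta^{-1}(n/d)^2$.

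By Weyl's inequality, $G$ has at most $\beta^{-3/2}$ eigenvalues above $2\beta^{1/4}n/d$. Let $\mathcal E$ be the span of their eigenvectors. Splitting $G'$ in the same way gives, for $d\ge\beta^{-3/2}$,
$$\|G'\|\le\big(\beta^{1/4}+(\beta d)^{-1/2}\big)n/d\le2\beta^{1/4}n/d.\tag{4}$$

Write $\gamma=\beta^{1/8}$ and $\|z\|_n^2=\operatorname{av}_jz_j^2$. For $\Gamma\in\mathbb R^{d\times d}$, put $\alpha(\Gamma)=(\phi_j^T\Gamma e_j)_{j\in J}$. This linear map composed with its adjoint is $G$, so
$$\|\alpha(\Gamma)\|_n\le\|\Gamma\|_F/\sqrt d,\qquad\operatorname{dist}_n(\alpha(\Gamma),\mathcal E)\le2\gamma\|\Gamma\|_F/\sqrt d.\tag{5}$$

Let $m=\dim\mathcal E$. An orthonormal basis of $\mathcal E$ gives points $x_j\in\mathbb R^m$ with $\operatorname{av}_j|x_j|^2=m$, such that each $z\in\mathcal E$ has the form $z_j=\langle w,x_j\rangle$ with $|w|=\|z\|_n$. Partition the ball of radius $\sqrt m/\gamma$ into at most $L_0=L_0(\beta)$ cells of diameter at most $\gamma$. Let $\mathcal T$ consist of the index sets of those cells that contain at least $\gamma^2n/L_0$ points. This proves (a) for large $L$, and leaves out at most $2\gamma^2n$ indices of $J$.

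Suppose that $\pi\in[0,1]^J$ has mean at least $p$ on each $T\in\mathcal T$. Then
$$p\operatorname{av}_j|\alpha_j(\Gamma)|\le\operatorname{av}_j\pi_j|\alpha_j(\Gamma)|+7\gamma\|\Gamma\|_F/\sqrt d.\tag{6}$$
Indeed, the projection $z$ of $\alpha(\Gamma)$ onto $\mathcal E$ varies by at most $\gamma\|z\|_n$ on each $T$. The omitted indices contribute at most $\sqrt2\gamma\|z\|_n$ to $\operatorname{av}_j|z_j|$. Finally, (5) bounds the cost of replacing $z$ by $\alpha(\Gamma)$ on both sides.

**Step 3: a weak Gaussian observation.** Rescale $\mathcal A$ by $\sqrt d$ and the intervals by $\sqrt n$, and set $I_j=\emptyset$ outside $\bigcup\mathcal T$. The conditions defining $\mathcal A$ now involve $|a|\le\sqrt d$ and $\langle a,b_j\rangle\in I_j$. The original sum of squared lengths equals $\eta^2:=\operatorname{av}_j|I_j|^2$.

Put $\nu_0=\eta/p+\varepsilon/8$. It suffices to prove $|\mathcal A_0|\le e^{\varepsilon d}$ for every finite $\mathcal A_0\subseteq\mathcal A$ whose images under $W$ are more than $4\nu_0\sqrt d$ apart.

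Let $a$ be uniform on $\mathcal A_0$, and let $x=Wa$. Observe $y=\sqrt t\,a+g$, where $g\sim N(0,I_d)$ is independent of $a$. Define
$$F(y)=\mathbb E[x\mid y],\qquad\Gamma_t=\operatorname{Cov}(x,a\mid y).$$
Differentiating Bayes' formula gives $\nabla F=\sqrt t\,\Gamma_t$.

Couple the observations so that $\sqrt t\,y$ equals $ta$ plus a Brownian motion. By the filtering equation [16, 17], the posterior mean of $x$ is a martingale with diffusion coefficient $\Gamma_t$. Hence $\int_0^\infty\mathbb E\|\Gamma_t\|_F^2\,dt\le\mathbb E|x|^2\le d$. We may therefore fix $t\in[\varepsilon/2,\varepsilon]$ with
$$\mathbb E\|\nabla F(y)\|_F^2\le2d.$$

Let $\nu^2=\mathbb E|x-F(y)|^2/d\le1$. We prove in Step 4 that $\nu\le\nu_0$. By Markov's inequality, $a$ can then be decoded from $y$ with probability at least $3/4$. The mutual information between $a$ and $y$ is at most $td/2$. Fano's inequality gives
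$$\tfrac34\log|\mathcal A_0|\le\varepsilon d/2+\log2,$$
which proves (b) when $d\ge3/\varepsilon$.

**Step 4: the posterior variance is small.** For fixed $a$, expand $g\mapsto F(\sqrt t\,a+g)$ in Hermite polynomials. Write it as $F_0+F_1$, where $F_0$ contains the degrees up to $D_0=\lceil1/\gamma\rceil$. Averaging also over $a$,
$$\mathbb E|F_1|^2\le2d/D_0,\quad\mathbb E\|\nabla F_0\|_F^2\le2d,\quad\mathbb E\|\nabla^2F_0\|_F^2\le2D_0d,\quad\mathbb E\nabla F_0=\mathbb E\nabla F.$$
Put $\alpha_j=\phi_j^T\nabla F_0(g)e_j$. By (5), $\mathbb E\operatorname{av}_j\alpha_j^2\le2$. Since $\langle\Gamma_t,W\rangle=\operatorname{tr}\operatorname{Cov}(x\mid y)$,
$$\mathbb E\operatorname{av}_j\alpha_j=\frac{\sqrt t}{Rd}\,\mathbb E\langle\Gamma_t,W\rangle=\frac{\sqrt t}{R}\nu^2.\tag{7}$$

Let $X_j=\langle x,\phi_j\rangle$ and $\zeta_j=\langle\sqrt t\,a-y,e_j\rangle=-\langle g,e_j\rangle$. Bayes' formula gives
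$$f_j(s):=\frac{\mathbb E[X_je^{s\zeta_j}\mid y]}{\mathbb E[e^{s\zeta_j}\mid y]}=\langle\phi_j,F(y+se_j)\rangle.$$
We claim that $f_j$ is usually close to an affine function with slope $\alpha_j$. Define
$$\Delta_j=\int_{-1}^1\big|f_j(s)-\langle\phi_j,F_0(g)\rangle-\alpha_js\big|\,ds.$$
By Taylor's formula,
$$\Delta_j\le\int_{-1}^1\Big(|\langle\phi_j,F_1(g+se_j)\rangle|+|\langle\nabla^2F_0(g+se_j),\phi_j\otimes e_j\otimes e_j\rangle|\Big)ds.$$
For $|v|\le1$, a Gaussian change of measure gives $\mathbb E|h(g+v)|\le2(\mathbb Eh(g)^2)^{1/2}$. The tensors $\phi_j\otimes e_j\otimes e_j$ have Gram matrix $G'$. So (4) yields
$$\mathbb E\operatorname{av}_j\Delta_j\le4\Big(\frac{\mathbb E|F_1|^2}{d}\Big)^{1/2}+4\Big(\frac{\|G'\|\,\mathbb E\|\nabla^2F_0\|_F^2}{n}\Big)^{1/2}\le C\sqrt\gamma.$$

We also have $\mathbb Ee^{\zeta_j^2/4}\le\sqrt2$ and $\mathbb E\operatorname{av}_j\operatorname{Var}(X_j\mid y)\le\nu^2$. Apply Lemma 2 to the conditional law of $(\zeta_j,X_j)$ given $y$. That lemma holds for arbitrary real $\mu,\alpha$, so the dependence of $\alpha_j$ on $(a,g)$ is harmless. Averaged over $j$, its hypotheses fail with probability at most $3/K'+C\sqrt\gamma/\kappa$.

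Let $\pi_j=\mathbb P(\langle a,b_j\rangle\in I_j\mid y)$. This is the conditional probability that $\zeta_j$ lies in an interval of length $\sqrt t\,|I_j|/R$. Applying Cauchy–Schwarz both on and off the failure event gives
$$\mathbb E\operatorname{av}_j\pi_j|\alpha_j|\le\frac{\sqrt t}R\eta\nu+\xi+\sqrt2\Big(\frac3{K'}+\frac{C\sqrt\gamma}\kappa\Big)^{1/2}.$$
By the definition of $\mathcal A$, the vector $\pi$ has mean at least $p$ on each $T$. Combine the last bound with (6) and (7). Choose $\xi$ small, then $K'$ large, then $\beta$ small, all depending only on $p,\varepsilon$. We obtain
$$p\nu^2\le\eta\nu+p(\varepsilon/8)^2,$$
and hence $\nu\le\nu_0$. ∎

### A.2 A Covering Bound for Matrices

To measure a matrix near its $k$-th singular value, define
$$s_k(Z)=\max_l\ \sigma_l(Z)\min\{(l/k)^2,(l/k)^{3/4}\}.$$
For every positive integer $x$, we have $\sum_k\min\{(x/k)^2,(x/k)^{3/4}\}\le5x$. Grouping the indices $l$ dyadically therefore gives
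$$\sum_{k\ge1}s_k(Z)\le10\sum_{m\ge0}2^m\sigma_{2^m}(Z)\le20\|Z\|_*.\tag{8}$$

Given $k$ and $\theta$ with $1/\theta$ an integer, put $\ell=\lfloor\theta k\rfloor$ and $d=k/\theta$. Split a singular value decomposition as $Z=Z^h+Z^m+Z^t$, according to $l\le\ell$, $\ell<l\le d$ and $l>d$. We call these the head, middle and tail. If $s_k(Z)\le1$, then
$$\|Z^m\|_F\le\theta^{-5/2}\sqrt k,\qquad\|Z^t\|_F^2\le2\sqrt\theta\,k.\tag{9}$$

**Lemma 3.** *For $p,\varepsilon\in(0,1)$ there are $\theta\in(0,\varepsilon^4/4]$ and $\beta,\lambda,c,k_0>0$ such that, for $k_0\le k\le cn$, there are deterministic sets $\mathcal H\subset\mathbb R^{n\times n}$ and $\mathcal C\subset\mathbb R^{n\times d}$, each of size at most $e^{\varepsilon nk}$, with the following properties. The matrices in $\mathcal H$ have rank at most $\ell$. Whenever $s_k(Z)\le1$:*

*(a) $\operatorname{dist}_F(Z^h,\mathcal H)\le\varepsilon\sqrt k$ and $\|Z^t\|_F\le\varepsilon\sqrt k$;*

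*(b) if $\|Z_\Omega\|_F\le\theta\sqrt k$ for some $(p,\lambda)$-spread $\Omega$, then $\operatorname{dist}_F(Z^m\Phi,\mathcal C)\le\varepsilon\sqrt k$ for every $\beta$-flat $\Phi\in\mathbb R^{n\times d}$.*

*Proof.* **Rounding.** Write $Z^h+Z^m=A_0B_0^T$, where $B_0$ consists of the first $d$ right singular vectors. Let $\Lambda$ be diagonal with $\Lambda_l=\max\{1,(k/l)^2\}$, so that $\|A_0\Lambda^{-1}\|\le1$.

Round the entries of $A_0$ and $B_0\Lambda$ to adjacent points of the grid $(\theta/\sqrt n)\mathbb Z$. Call the results $A$ and $B\Lambda$. Independent unbiased rounding has expected spectral error $O(\theta)$ [22, Section 4.4], so we can arrange that $\|B\|\le2$. Then
$$\|AB^T-A_0B_0^T\|_F\le2\|A-A_0\|_F+\|(B-B_0)\Lambda\|_F\le3\sqrt{\theta k}.\tag{10}$$
The same bound holds for the head columns and the middle columns separately.

The head columns of $A$, and those of $B\Lambda$, are grid points in the ellipsoid $\{Y\in\mathbb R^{n\times\ell}:\sum_{i,l}Y_{il}^2/\Lambda_l^2\le4\ell\}$. By comparing volumes, the number of such points is at most
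$$\prod_{l\le\ell}(13\Lambda_l/\theta)^n\le\exp\big(C\theta\log(1/\theta)\,nk\big).\tag{11}$$
Together with (9) and (10), this proves (a) for small $\theta$.

**Small entries in each row.** For (b), let $\widetilde Z=AB^T$ and $\rho=6\theta^{1/4}$. Then $\|\widetilde Z_\Omega\|_F\le\rho\sqrt k$. Write row $i$ of $A$ as $h_i+a_i$, with $h_i$ supported on the head coordinates and $a_i$ on the middle coordinates.

Fix a small $\xi>0$ and put $R=2\theta^{-3}\xi^{-1/2}$. All but $\xi n$ rows satisfy $|a_i|\le R\sqrt{k/n}$.

Apply Lemma 1 to $(B/2,\Phi)$ with parameters $p/4$ and $\varepsilon'=\theta\varepsilon/(5R)$. This gives $\beta$, $L$ and $\mathcal T$, with $|\mathcal T|\le L$. Set $\lambda=\xi/L$. For each $T\in\mathcal T$, fewer than $\lambda n$ rows have fewer than $p|T|$ observations in $T$. Thus, outside an exceptional set of at most $2\xi n$ rows, both the norm bound and all these observation bounds hold.

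Put $\tau=\rho\sqrt k/n$. For a non-exceptional row $i$, let $m_{iT}$ be the least positive integer such that $|\widetilde Z_{ij}|\le m_{iT}\tau$ for at least $p|T|/2$ indices $j\in T$. By minimality, at least $p|T|/2$ observed entries there have magnitude at least $(m_{iT}-1)\tau$. Hence
$$\sum_{i,T}|T|\,m_{iT}^2\tau^2\le6\rho^2k/p.\tag{12}$$

**A short code.** In the rest of the proof, $C'$ may depend on $p,\varepsilon,\theta,\xi$.

Slabs $\{b:|\langle x,b\rangle|\le s\}$ in $\mathbb R^d$ have VC dimension $O(d)$. By the VC sampling theorem [22, Section 8.3], for each $T$ there is a list of at most $C'd$ rows of $B$, indexed in $T$, that approximates to within $p/8$ the fraction of these rows in every slab. By Lemma 1(a), a volume comparison and $\prod_l\Lambda_l\le e^{2k}$, each listed row has at most $e^{C'd}$ possible values.

Assign to the instance a *code* consisting of:

- the vectors $h_i$ and the exceptional set;
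- the size and the list of each $T\in\mathcal T$;
- the integers $m_{iT}$;
- a point within spectral distance $\theta/R$ of $\Phi^TB$, taken from a fixed net.

By (12), $\sum m_{iT}^2\le6Ln/p$, so there are at most $e^{C'n}$ integer arrays. With (11), the number of codes is at most
$$\exp\big(C\theta\log(1/\theta)nk+C'(n+d^2)\big).$$

**Decoding.** For each code that occurs, fix one instance $(B^*,\Phi^*,\mathcal T^*)$ having that code. Consider any other instance with the same code, and one of its non-exceptional rows $i$. Since the lists agree,
$$|(B^*a_i)_j+(B^*h_i)_j|\le m_{iT}\tau$$
for at least a $p/4$ fraction of the indices $j$ in each corresponding class $T^*$. These inequalities place $(B^*a_i)_j$ in intervals determined by the code.

Apply Lemma 1(b) after rescaling, and use $\|\Phi^TB-\Phi^{*T}B^*\|\le2\theta/R$. It follows that $\Phi^TBa_i$ is within
$$\frac{32}p\Big(\sum_T|T|m_{iT}^2\tau^2\Big)^{1/2}+3\theta\sqrt{k/n}$$
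of one of at most $e^{\varepsilon'd}$ points determined by the code and $i$.

By (9), the exceptional rows of $Z^m\Phi$ together have a $\theta\sqrt k$-net of size at most $(3\theta^{-4})^{2\xi nd}$. Let $\mathcal C$ contain all matrices assembled from these choices. By (10) and (12), it approximates $Z^m\Phi$ to within $Cp^{-3/2}\theta^{1/4}\sqrt k$, and
$$\frac{\log|\mathcal C|}{nk}\le C\theta\log\frac1\theta+\frac{2\xi}\theta\log\frac3{\theta^4}+\frac\varepsilon5+C'\Big(\frac1k+\frac k{\theta^2n}\Big).$$
Choose $\theta$, then $\xi$, and then $k_0$ and $c$. ∎

### A.3 Proof of Theorem 1

Let $P_U,P_V$ be the orthogonal projections onto the column spaces of $U,V$. For a matrix $Z$, write
$$Z_\parallel=P_UZP_V,\qquad Z_\perp=(I-P_U)Z(I-P_V),\qquad N=Z_\perp-Z_\parallel.$$
Thus $Z=ZP_V+P_UZ+N$. In this section, *with high probability* means with probability at least $1-Ce^{-cn}$, provided that $r\le cn$. These constants may depend on the parameters of the statement.

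#### A.3.1 Properties of the random factors

**Lemma 4.** *There are $C_0=C_0(K)\ge1$ and $c_0=c_0(p,K)>0$ such that, for every $\beta>0$, the following hold with high probability for $V$, and likewise for $U$.*

*(a) All $r$ singular values of $V$ lie in $[\sqrt n/2,2\sqrt n]$.*

*(b) If $V'$ has orthonormal columns in the column space of $V$, then $V'/C_0$ is $\beta$-flat.*

*(c) Every $z$ in that column space satisfies $|z_\omega|\ge c_0|z|$ whenever $|\omega|\ge pn$.*

*Proof.* For a set $S$ of $s$ rows, [22, Theorem 4.6.1] places the singular values of $V_S$ within $CK^2(\sqrt r+x)$ of $\sqrt s$, with probability at least $1-2e^{-x^2}$. This gives (a). A union bound also gives
$$\|V_S\|\le C\big(\sqrt r+\sqrt{|S|\log(en/|S|)}+x\big)\quad\text{for all nonempty }S,\tag{13}$$
with probability at least $1-Cn^{-5}e^{-x^2}$. Taking $x=\sqrt{\beta n}$ gives (b).

For (c), fix a unit vector $w$. Assumption 1(b) gives $\mathbb P(|\langle v_j,w\rangle|\le\eta)\le2K\eta$. For small $\eta$, the probability that this occurs for at least $pn/2$ indices is at most $2^n(2K\eta)^{pn/2}\le e^{-n}$. Otherwise, $|(Vw)_\omega|\ge\eta\sqrt{pn/2}$ for all admissible $\omega$. Take a union bound over an $\eta\sqrt p/8$-net of the sphere, and use (a). ∎

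**Lemma 5.** *There is $c_1=c_1(p,K)>0$ with the following property. Fix $n\ge4/p$, $k\le r$, $A,B\in\mathbb R^{n\times r}$ and $H\in\mathbb R^{n\times n}$. With probability at least $1-e^{-nk}$, every $\Omega$ with at least $pn$ elements in each row satisfies*
$$\|(AV^T+UB^T+H)_\Omega\|_F\ge c_1\sigma_k(A)\sqrt{nk}.$$

*Proof.* We may assume $\sigma_k(A)=1$. Write $Y=AV^T+UB^T+H$. There is $Q$ with $\|Q\|\le1$ such that $AQ$ has $k$ orthonormal columns. Let $a_i$ and $a_i'$ be the rows of $A$ and $AQ$. Give row $i$, and each position in it, the weight $|a_i'|^2/k$. The row weights sum to one.

Call $(i,j)$ *small* if $i\ne j$ and $|Y_{ij}|\le\eta|a_i'|$. Suppose that $\|Y_\Omega\|_F^2<\eta^2pnk/4$ for some admissible $\Omega$. Then the small positions have total weight at least $pn-pn/4-1\ge pn/2$. By averaging, some set $I\times I^c$ contains small positions of total weight at least $pn/8$. Put $\delta=p/16$. At least $\delta n$ columns $j\notin I$ are then *bad*, meaning that their small positions in $I$ have weight at least $\delta$.

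Fix $I$ and condition on $(u_i)_{i\in I}$. The events that the columns outside $I$ are bad are now independent. We bound the probability for one column $j$.

Draw $m=\lceil\delta k/4\rceil$ indices independently according to the row weights. Call the sequence *regular* if each drawn $a_i'$ is at distance at least $|a_i'|/\sqrt2$ from the span of its predecessors. Every orthogonal projection $P$ satisfies $\sum_i|Pa_i'|^2=\operatorname{rank}P$. So at each step, the indices that violate regularity have weight at most $2(m-1)/k\le\delta/2$. If $j$ is bad, the sequence is therefore regular and consists of small positions in $I$ with probability at least $(\delta/2)^m$.

For a fixed regular sequence, the Gram determinant of the $a_i$ is at least that of the $a_i'$, hence at least $2^{-m}\prod|a_i'|^2$. By Assumption 1(b), if the sequence lies in $I$, all its positions in column $j$ are small with probability at most $(2\sqrt2K\eta)^m$. Fubini's theorem gives
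$$\mathbb P(j\text{ is bad})\le(6K\eta/\delta)^m.$$
A union bound over $I$ and the bad columns gives a total probability of at most $4^n(6K\eta/\delta)^{\delta^2nk/4}$. This is at most $e^{-nk}$ for small $\eta=\eta(p,K)$. ∎

#### A.3.2 Bounds at each scale

**Lemma 6.** *(a) For every $\varepsilon_0\in(0,1)$ there are $\lambda,k_0,C$ such that, with high probability, all $Z$, all $(p,\lambda)$-spread $\Omega$ and all $k_0\le k\le r$ satisfy*
$$\sigma_{2k}(Z_\parallel)\le\varepsilon_0s_k(Z)+C\|Z_\Omega\|_F/\sqrt k.$$

*(b) In the same sense, with constants depending only on $p,K$,*
$$\sigma_{4k}(Z)\le\tfrac1{320}s_k(Z)+C\big(s_k(N)+\|Z_\Omega\|_F/\sqrt k\big).$$

*Proof.* In each part, apply Lemma 3 with a sufficiently small $\varepsilon$, and work on the event of Lemma 4. We pad matrices with zero columns when necessary; this preserves flatness.

(a) By homogeneity, it suffices to rule out
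$$s_k(Z)\le1,\qquad\|Z_\Omega\|_F\le\theta\sqrt k,\qquad\sigma_{2k}(Z_\parallel)>\varepsilon_0.$$
In the span of the first $2k$ right singular vectors of $Z_\parallel$, choose $k$ orthonormal columns $V'$ orthogonal to the first $k$ right singular vectors of $Z$. Then
$$Z^hV'=0,\qquad\|ZV'\|\le1,\qquad\sigma_k(U^TZV')\ge\varepsilon_0\sqrt n/2.$$
By Lemma 3, $\|ZV'-Y\|_F\le2C_0\varepsilon\sqrt k$ for some $Y\in\mathbb R^{n\times k}$ in a deterministic list of size at most $e^{\varepsilon nk}$. For small $\varepsilon$, it follows that
$$\|Y\|_F\le2\sqrt k,\qquad\|U^TY\|_*\ge\varepsilon_0k\sqrt n/4.$$
Now $\|U^TY\|_*=\max_{\|Q\|\le1}\langle U,YQ^T\rangle$. For fixed $Y$, a $1/2$-net and Assumption 1(a) bound the probability of the last display by
$$5^{rk}\exp\big(-\varepsilon_0^2nk/(512K^2)\big).$$
Take a union bound over $Y$ and $k$, with $\varepsilon$ and $r/n$ small.

(b) Put $\alpha=1/320$. It suffices to rule out
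$$s_k(Z)\le1,\qquad s_k(N)\le\theta^3,\qquad\|Z_\Omega\|_F\le\theta\sqrt k,\qquad\sigma_{4k}(Z)>\alpha.$$
By (9), $\|N-N^h\|_F\le\varepsilon\sqrt k$. Hence $Z$ is within Frobenius distance $3\varepsilon\sqrt k$ of
$$Z^mP_V+P_UZ^m+\big(Z^hP_V+P_UZ^h+N^h\big).$$
Each of the last three matrices has rank at most $\ell$ and $s_k\le1$, so it is within $\varepsilon\sqrt k$ of $\mathcal H$.

Write $Z^mP_V=Z^mV'V'^T$, where $V'$ is an orthonormal basis of the row space of $Z^mP_V$. It has at most $d$ columns, and $V'=VQ$ with $\|Q\|\le2/\sqrt n$. Approximate $Z^mV'$ using Lemma 3(b), and approximate $Q$ by a spectral net of mesh $\theta^4/\sqrt n$. Thus $Z^mP_V$ is within $2C_0\varepsilon\sqrt k$ of $AV^T$, where $A$ belongs to a deterministic list of size at most
$$e^{\varepsilon nk}(5\theta^{-4})^{rd}\le e^{2\varepsilon nk}.$$
Treat $P_UZ^m$ in the same way. We obtain
$$\|Z-(AV^T+UB^T+H)\|_F\le10C_0\varepsilon\sqrt k,\qquad\operatorname{rank}H\le3\ell\le k,$$
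where $(A,B,H)$ belongs to a deterministic list of size at most $e^{7\varepsilon nk}$.

Weyl's inequality gives $\alpha<\sigma_k(AV^T)+\sigma_k(UB^T)+10C_0\varepsilon$. So one of $\sigma_k(A),\sigma_k(B)$ is at least $\alpha/(6\sqrt n)$. With high probability, Lemma 5 and its transpose hold for all listed triples and all $k$. They imply
$$c_1\alpha\sqrt k/6\le(\theta+10C_0\varepsilon)\sqrt k,$$
which is false for small $\varepsilon=\varepsilon(p,K)$. ∎

The first few singular values are controlled by a block approximation, as in [3].

**Lemma 7.** *For every $\varepsilon_1>0$ there is $\lambda>0$ such that, with high probability, all $Z$ and all $(p,\lambda)$-spread $\Omega$ satisfy*
$$\|Z_\parallel\|_F\le\varepsilon_1\|Z\|_*+C\|Z_\Omega\|_F,\qquad\|Z\|_F\le\varepsilon_1\|Z\|_*+C\big(\|N\|_*+\|Z_\Omega\|_F\big),$$
*where $C=C(p,K)$.*

*Proof.* Normalize $\|Z\|_*=1$ and fix a small $\varepsilon$. The best rank-$m$ approximation of $Z$ has Frobenius error at most $m^{-1/2}$. Its entries can be written as $\langle a_i,b_j\rangle/n$, where $a_i,b_j\in\mathbb R^m$ and $\sum|a_i|^2,\sum|b_j|^2\le n$.

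Partition the ball of radius $R=\sqrt{2/\varepsilon}$ in $\mathbb R^m$ into $L$ cells of diameter at most $t$, and put $\lambda=\varepsilon/(2L)$. Discard the rows whose vectors lie outside the ball or in a cell containing fewer than $\lambda n$ row vectors. Do the same for columns. The discarded sets $S,T$ each have size at most $\varepsilon n$.

On $S^c\times T^c$, the matrix $Z$ is within $m^{-1/2}+2Rt$ of a matrix $\bar Z$ that is constant on products of cells. Since $\Omega$ is spread, $\|\bar Z\|_F\le p^{-1/2}\|\bar Z_\Omega\|_F$. Choosing $m$ large and $t$ small gives
$$\|Z_{S^c\times T^c}\|_F\le\varepsilon+p^{-1/2}\|Z_\Omega\|_F.$$

Put $\varphi=C_0\varepsilon^{1/4}$. Lemma 4(b), with $\beta=\varepsilon$, yields
$$\|(ZP_V)_{S^c}\|_F\le\|Z_{S^c\times T^c}\|_F+\varphi,\qquad\|Z_\parallel\|_F\le\|(ZP_V)_{S^c}\|_F+\varphi.$$
This proves the first claim. Next apply Lemma 4(c) to each row of $ZP_V=Z-P_UZ-N$ indexed by $S$:
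$$c_0\|(ZP_V)_S\|_F\le\|Z_\Omega\|_F+\varphi+\|N\|_*.$$
We have now bounded all rows of $ZP_V$. The transposed argument bounds $P_UZ$, and the second claim follows. ∎

#### A.3.3 Summing over the scales

**Lemma 8.** *There is $C_1=C_1(p,K)$ such that, for every $\varepsilon>0$, there are $\lambda$ and $C_\varepsilon\ge1$ for which, with high probability, all $Z$ and all $(p,\lambda)$-spread $\Omega$ satisfy*
$$\|Z\|_*\le C_1\big(\|Z_\perp\|_*+\sqrt r\,\|Z_\Omega\|_F\big),\tag{14}$$
$$\|Z_\parallel\|_*\le\varepsilon\|Z\|_*+C_\varepsilon\sqrt r\,\|Z_\Omega\|_F.\tag{15}$$

*Proof.* By Lemma 6(a), Lemma 7 and (8),
$$\|Z_\parallel\|_*\le2k_0\|Z_\parallel\|_F+2\sum_{k=k_0}^r\sigma_{2k}(Z_\parallel)\le(2k_0\varepsilon_1+40\varepsilon_0)\|Z\|_*+C\sqrt r\,\|Z_\Omega\|_F.$$
Choosing $\varepsilon_0$ and then $\varepsilon_1$ gives (15).

Since $Z-N$ has rank at most $2r$, we have $\sum_{l>2r}\sigma_l(Z)\le\|N\|_*$. With $k_0$ now taken from Lemma 6(b),
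$$\|Z\|_*\le4k_0\|Z\|_F+4\sum_{k=k_0}^r\sigma_{4k}(Z)+\|N\|_*.$$
Use Lemma 6(b), (8), and Lemma 7 with $\varepsilon_1=1/(16k_0)$. This gives
$$\|Z\|_*\le C\big(\|N\|_*+\sqrt r\,\|Z_\Omega\|_F\big),\qquad C=C(p,K).$$
Finally, $\|N\|_*\le\|Z_\perp\|_*+\|Z_\parallel\|_*$. Applying (15) with $\varepsilon=1/(2C)$ gives (14). ∎

*Proof of Theorem 1.* Let $Z=X-M$. The nuclear norm of a block matrix is at least the sum of the nuclear norms of its diagonal blocks. Hence
$$\|X\|_*\ge\|M+Z_\parallel\|_*+\|Z_\perp\|_*\ge\|M\|_*-\|Z_\parallel\|_*+\|Z_\perp\|_*.\tag{16}$$
Insert the resulting bound on $\|Z_\perp\|_*$ into (14), and use (15) with $\varepsilon=1/(2C_1)$. This proves (3). The statements about (2) follow because $M$ is feasible. ∎

### A.4 Proof of Theorem 2

For $X\succeq0$, we have $\|X\|_*-\|M\|_*=\operatorname{tr}(X-M)$. Define $\mathcal L(Z)=(Z_\Omega,\operatorname{tr}Z)$. By (3),
$$\|X-M\|_*^2\le2C^2r\,|\mathcal L(X-M)|^2.\tag{17}$$
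This proves uniqueness, since $\Omega$ contains the diagonal.

Let $W$ be a second-order critical point. Put $Z=WW^T-M$, and let $S$ be the symmetric part of $\mathcal L^*\mathcal L(Z)$. Criticality means that $SW=0$ and
$$\langle S,DD^T\rangle+\tfrac12|\mathcal L(WD^T+DW^T)|^2\ge0\qquad\text{for all }D.$$
Choose a unit vector $z$ minimizing $\sigma=|Wz|$. Taking $D=xz^T$ for unit vectors $x$ gives $S\succeq-4\sigma^2I$.

Let $\Pi$ project onto the orthogonal complement of the column space of $W$. Then $S=\Pi S\Pi$ and $\Pi M\Pi=-\Pi Z\Pi$, so
$$|\mathcal L(Z)|^2=-\langle S,\Pi M\Pi\rangle\le4\sigma^2\operatorname{tr}(\Pi M\Pi)\le4\sigma^2\|Z\|_*.$$
Also, $(w-r)\sigma^2\le\sum_{l>r}\sigma_l(WW^T)\le\|Z\|_*$. With (17), we get
$$\|Z\|_*^2\le\frac{8C^2r}{w-r}\|Z\|_*^2.$$
Thus $Z=0$ when $w>(8C^2+1)r$. ∎

### A.5 Proof of Theorem 3

Put $D=qn$. We show that a matrix vanishing on a sparse spread set is small on a dense one. We then apply Lemma 8, first to the bulk and then to successively smaller sets of exceptional rows and columns.

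For $D\ge\log n$, the bounds of [23] show that the indicator matrix of $\mathcal G$, multiplied entrywise by independent random signs, has expected spectral norm $O(\sqrt D)$. They also give $\|\mathbf 1_{\mathcal G}-q\mathbf 1\mathbf 1^T\|\le C\sqrt D$ with probability at least $1-n^{-4}$. On that event,
$$|\mathcal G\cap(S\times T)|\le q|S||T|+C\sqrt{D|S||T|}\qquad\text{for all }S,T.\tag{18}$$

**Lemma 9.** *Fix $\varepsilon\in(0,1)$ and suppose that $D\ge C(\varepsilon)\,r\log n$. With probability at least $1-n^{-4}$,*
$$\#\{(i,j)\in\mathcal G\cap(S\times T):L_{ij}+E_{ij}=0\}\le q\,\#\{(i,j)\in S\times T:|L_{ij}+E_{ij}|\le3\}+C\varepsilon mD$$
*holds, with an absolute constant $C$, whenever $\|L\|_F\le n^5$, $\|E\|_*\le\varepsilon m\sqrt D$, and one of the following applies:*

*(a) $m=n$ and $L_\perp=0$, with $S,T$ arbitrary;*

*(b) $m=|S|$, $T=[n]$ and $L=LP_V$.*

*Proof.* Condition on $U,V$. Let $\psi:\mathbb R\to[0,1]$ be 1-Lipschitz, equal to one on $[-1,1]$ and zero outside $[-2,2]$. For fixed $S,T,L$, define
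$$X=\sup_{\|E\|_*\le\varepsilon m\sqrt D}\ \sum_{(i,j)\in S\times T}(\mathbf 1_{(i,j)\in\mathcal G}-q)\,\psi(L_{ij}+E_{ij}).$$
Symmetrization, the contraction principle, and duality of the nuclear and spectral norms give $\mathbb EX\le C\varepsilon mD$.

Each sum has independent centered terms bounded by one, with total variance at most $mD$. Talagrand's inequality, in the form of [24], gives
$$\mathbb P(X\ge\mathbb EX+x)\le\exp\Big(-\frac{x^2}{2mD+4\mathbb EX+3x}\Big).$$
For $x=\varepsilon mD$, this is at most $e^{-c\varepsilon^2mD}$.

In both cases there are at most $e^{Cm\log n}$ choices of $S,T$, and the relevant entries of $L$ have a Frobenius 1-net of size $e^{Cmr\log n}$. Take a union bound over these choices and over $m$. If $L'$ is the net point approximating $L$, then $\psi(L'_{ij}+E_{ij})$ equals one when $L_{ij}+E_{ij}=0$, and vanishes when $|L_{ij}+E_{ij}|>3$. ∎

*Proof of Theorem 3.* Here $O(\cdot)$ hides constants depending only on $p,K$. Fix a small $\gamma=\gamma(p,K)\le1/2$. Apply Lemma 8 with density $p/2$ and $\varepsilon=\gamma$, and denote its spread parameter by $\lambda_*$. We require $\lambda\le\min\{\lambda_*/4,p/16\}$.

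By (13) with $x=0$, restricting $P_U$ or $P_V$ to at most $s$ rows gives spectral norm at most
$$\varphi(s)=C\sqrt{(r+s\log(en/s))/n}.$$
Let $s_0$ be the power of two in $[\lambda n,2\lambda n)$, and let $s$ range over the powers of two up to $s_0$. Define
$$\kappa(s)=C_2\Big(1+\sqrt{\min\{r,s\}/(qs)}\Big),$$
where $C_2=C_2(p,K)\ge1$ is determined in Step 2. Taking $\lambda$ small, and then $D/(r\log^3n)$ large, ensures that
$$\sum_s\varphi(s)\kappa(s)=O\Big(\sqrt{\lambda\log(1/\lambda)}+\sqrt{r\log^3n/D}\Big)\le\gamma.\tag{19}$$

Suppose that $Z\ne0$ vanishes on $\Omega$ and $\|M+Z\|_*\le\|M\|_*$. Write
$$A=ZP_V,\qquad B=P_UZ,\qquad h=\|N\|_*+n^{-3}\|Z\|_*>0.$$
The second term in $h$ guarantees the condition $\|L\|_F\le n^5$ in both applications of Lemma 9 below.

**Step 1: the bulk.** Let $\varepsilon$ be a small absolute multiple of $p\lambda^2$, and put $t=h/(\varepsilon n\sqrt D)$. Apply Lemma 9(a) with $L=(A+B)/t$ and $E=N/t$. It shows that the set $\{|Z_{ij}|\le3t\}$ has density at least $p/2$ in every submatrix with sides at least $\lambda n$.

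Let $S_{s_0}$ and $T_{s_0}$ be the rows and columns with fewer than $pn/2$ such entries. Each set has size less than $\lambda n$. Let $D_1,D_2$ be the coordinate projections onto their complements, and put
$$Z^\circ=D_1ZD_2,\qquad A^\circ=D_1A,\qquad B^\circ=BD_2,\qquad\mu=\|A^\circ\|_*+\|B^\circ\|_*.$$
The set $\Omega^\circ=\{|Z^\circ_{ij}|\le3t\}$ is $(p/2,\lambda)$-spread. For $D/r$ large,
$$C_\gamma\sqrt r\,\|Z^\circ_{\Omega^\circ}\|_F\le3C_\gamma\sqrt r\,tn\le\gamma h.\tag{20}$$

**Step 2: the exceptional rows and columns.** Put $h'=2(h+\mu)$. By descending induction, we construct nested sets $S_s,T_s$ of size at most $s$, ending with $S_{1/2}=T_{1/2}=\emptyset$. Let $A^{(s)}$ be the restriction of $A$ to the rows in $S_s\setminus S_{s/2}$, and $B^{(s)}$ the restriction of $B$ to the columns in $T_s\setminus T_{s/2}$. We will ensure that
$$\|A^{(s)}\|_*,\ \|B^{(s)}\|_*\le\kappa(s)h'.\tag{21}$$

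Given $S_s,T_s$, define
$$E=\Big(N+B^\circ+\sum_{s'>s}B^{(s')}\Big)_{S_s}.$$
The columns of each $B^{(s')}$ lie in the column space of $U$. Since $\varphi$ is increasing, (19) gives $\|E\|_*\le h+\mu+\gamma h'\le h'$. Moreover, $A+E$ agrees with $Z$ on $S_s\times T_s^c$.

Now let $\varepsilon$ be a small absolute multiple of $p$, and put $t=2h'/(\varepsilon s\sqrt D)$. Let $S_{s/2}$ consist of the rows in $S_s$ where $A+E$ has fewer than $pn/2$ entries of magnitude at most $3t$.

Suppose that $m=|S_{s/2}|>s/2$. By (18), at most $pDm/4$ positions of $\mathcal G$ in these rows lie in the columns $T_s$. So $A+E$ vanishes on at least $3pDm/4$ positions of $\mathcal G$ in these rows. Lemma 9(b), applied to $A/t$ and $E/t$, bounds this number by $(p/2+C\varepsilon)Dm$. This is a contradiction, so $|S_{s/2}|\le s/2$.

Let $Y$ be the restriction of $A+E$ to the rows in $S_s\setminus S_{s/2}$. It has at most $s\le\lambda_*n/2$ nonzero rows, so $\Omega'=\{|Y_{ij}|\le3t\}$ is $(p/2,\lambda_*)$-spread. Also,
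$$\|Y_\perp\|_*\le h',\qquad\|Y_{\Omega'}\|_F\le3t\sqrt{sn}=O\big(h'/\sqrt{qs}\big).$$
If $s\ge r$, apply (14) to $Y$. If $s<r$, apply it to $Y-Y_{\Omega'}$ and use $\|Y_{\Omega'}\|_*\le\sqrt s\,\|Y_{\Omega'}\|_F$. Since $\|A^{(s)}\|_*\le\|Y\|_*+h'$, both cases give (21) for $A^{(s)}$, with a suitable $C_2(p,K)$. The transposed argument constructs $T_{s/2}$ and bounds $B^{(s)}$.

Recall that $P_UA=BP_V=Z_\parallel$. Summing (21) and using (19), we obtain
$$\|P_UA^\circ-Z_\parallel\|_*\le\gamma h',\qquad\|B^\circ P_V-Z_\parallel\|_*\le\gamma h',\qquad\|Z\|_*=O(\sqrt n\,h').\tag{22}$$

**Step 3: the contradiction.** Write $Z^\circ=A^\circ+B^\circ+N'$, where
$$N'=D_1ND_2-A^\circ(I-D_2)-(I-D_1)B^\circ.$$
Since $\varphi(s_0)\le\gamma$, we have $\|N'\|_*\le h+\gamma\mu$. Also, $(A^\circ+B^\circ)_\perp=0$. So (14) and (20) show that $Z^\circ$ and $A^\circ+B^\circ$ both have nuclear norm $O(h+\gamma\mu)$.

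Next, $A^\circ=(A^\circ+B^\circ)P_V-B^\circ P_V$ and $\|Z_\parallel\|_*\le\|N\|_*\le h$. Together with (22) and the transposed identity, this gives $\mu=O(h+\gamma\mu)$. For small $\gamma$, it follows that $\mu$, $h'$ and $\|Z^\circ\|_*$ are all $O(h)$.

Up to errors of nuclear norm $O(\gamma h)$, the matrices $P_UA^\circ$ and $B^\circ P_V$ both equal $Z_\parallel$, while $P_UN'P_V$ equals $P_UNP_V=-Z_\parallel$. Hence
$$\|(Z^\circ)_\parallel-Z_\parallel\|_*=O(\gamma h).$$
Applying (15) and (20) to $Z^\circ$ now gives $\|Z_\parallel\|_*=O(\gamma h)$.

Finally, (16) implies $\|Z_\perp\|_*\le\|Z_\parallel\|_*$. Therefore
$$h\le2\|Z_\parallel\|_*+n^{-3}\|Z\|_*=O\big((\gamma+n^{-2})h\big),$$
which is impossible for small $\gamma$ and large $n$. All the events used hold together with probability at least $1-Cn^{-3}$. ∎

### A.6 Proof of Proposition 1

Let $q_0\ge2p$ be the Gaussian measure of $E$, and put $H=\mathbf 1_\Omega-q_0\mathbf 1\mathbf 1^T$ and $x_i=\Sigma^Tu_i$. For $i\ne l$,
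$$\mathbb E|x_i|^2=1,\qquad\operatorname{Var}|x_i|^2\le2/\rho,\qquad\mathbb E\langle x_i,x_l\rangle^2\le1/\rho.$$
Fix a small $t>0$. Call $(i,l)$ *typical* if the Gram matrix of $x_i,x_l$ is entrywise within $t$ of $I_2$. By Chebyshev's inequality and the bounded differences inequality, the fraction of atypical pairs is at most $C/(\rho t^2)+t$, except with exponentially small probability.

Given $x_i,x_l$, the vectors $(M_{ij},M_{lj})$ for $j\notin\{i,l\}$ are independent centered Gaussians whose covariance is this Gram matrix. For a typical pair, their law is within $O(t)$ of $N(0,I_2)$ in total variation. By Hoeffding's inequality, $|(HH^T)_{il}|\le Ctn$ for all typical pairs, again except with exponentially small probability. Thus
$$\|H\|^4\le\|HH^T\|_F^2\le C\Big(t+\frac1{\rho t^2}\Big)n^4\le(p\lambda n)^4,$$
provided that $t$ is small and then $\rho$ is large. For $|S|,|T|\ge\lambda n$, this gives
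$$|\Omega\cap(S\times T)|\ge q_0|S||T|-p\lambda n\sqrt{|S||T|}\ge p|S||T|.$$

It remains to check individual rows and columns. Given $x_i$, the off-diagonal entries in row $i$ are observed independently. In case (a), each is observed with probability $1/2$. In case (b), Bernstein's inequality places all $|x_i|^2$ within $t$ of one with probability at least $1-n^{-4}$, and the observation probability is then at least $3p/2$. Hoeffding's inequality gives at least $pn$ observations in every row. The same argument applies to columns. ∎
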